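# Optimal Deterministic Reductions from Ranking to Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic reduction from AUC ranking to binary classification under which a classification regret of $r$ yields an AUC regret of at most $\frac32 r$, and we show that $\frac32$ is optimal. The previous bounds, for ordering by the number of wins, were $4r$ and then $2r$. The new algorithm pools nearby win counts into ties, which the AUC charges at one half. A second deterministic reduction, trained in stages, achieves $(\frac32+\varepsilon)r$ with $O(n\log n)$ classifier calls on $n$ elements instead of $\Theta(n^2)$. If ties are forbidden, it achieves $(2+\varepsilon)r$.

## 1 Introduction

In bipartite ranking, each of $n$ instances has a hidden label 0 or 1, and we want to score the 1s above the 0s. The AUC loss is the fraction of 0–1 pairs scored in the wrong order, with a tied pair counted as one half. Equivalently, it is the expected fraction of misordered 0–1 pairs after ties are broken at random.

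A reduction to classification trains a classifier to compare two instances and assembles its answers, which may be cyclic, into scores. The reduction has *factor* $C$ if the AUC regret is at most $C$ times the classification regret, for every classifier and every data distribution. This paper determines the best factor of a deterministic reduction and shows how to approach it with only $O(n\log n)$ comparisons.

**Relation to Earlier Reductions.** Balcan, Beygelzimer, Langford and Sorkin [BBLS06] score each instance by its number of wins, break ties at random, and prove factor 4. With Bansal and Coppersmith they lowered this to 2 [BBB+08], which is tight for that algorithm. Ailon and Mohri [AM08] proved that randomized QuickSort has factor 1 in expectation. They also proved that a deterministic algorithm returning a strict order cannot go below 2.

| Reduction | Scores | Factor | Calls |
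|---|---|---|---|
| [BBLS06] | deterministic | $4$ | $\Theta(n^2)$ |
| [BBB+08] | deterministic | $2$ | $\Theta(n^2)$ |
| [AM08] | randomized | $1$ in expectation | $O(n\log n)$ expected |
| Theorem 1 | deterministic | $3/2$, optimal | $\Theta(n^2)$ |
| Theorem 3 | deterministic | $3/2+\varepsilon$ | $O(n\log n)$ |
| Theorem 3 | deterministic, no ties | $2+\varepsilon$ | $O(n\log n)$ |

Theorem 1 keeps the training procedure of [BBLS06] and its treatment of ties. Only the scores change.

**Tournaments and the Use of Ties.** The factor 2 comes from nearly regular tournaments. There the classifier errs on about half of the 0–1 pairs under any labeling, while any strict order is entirely wrong under some labeling. A tie is the better response. The difficulty is to choose ties that work for all labelings at once, since being close in wins is not a transitive relation.

Our rule is to sort the win counts, subtract one third of each position, and take the isotonic regression of the result. Theorem 2 analyzes this rule with an arbitrary coefficient in place of one third. Coefficient zero recovers the theorem of [BBB+08].

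**Relation to Randomized Reductions.** Our improvements concern guarantees that do not average over random scores; we do not lower the expected factor 1. A single run of QuickSort can be far worse than its mean. In a transitive tournament, reverse the game between the best and worst players, and let the best player be the only 1. If the worst player is the first pivot, one classification error becomes $n-1$ misordered pairs. Corollary 2 gives a random strict order with expected factor $1+\varepsilon$ and factor at most $1+1/\varepsilon$ on every run.

**The Number of Calls.** When training weights all pairs equally, a classifier can err cheaply on the few pairs that a fast deterministic algorithm examines. Theorem 3 therefore changes the training as well, so that each stage is trained on the comparisons that stage will make. Its constants are large and its interest is theoretical. The pooling step of Theorem 1, in contrast, costs one sort and one linear pass.

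## 2 Preliminaries

An *AUC problem* is a distribution $D$ over labeled sets $(x,y)\in X^n\times\{0,1\}^n$, where $n$ may vary. No independence is assumed. Elements are indexed by $[n]=\{0,\dots,n-1\}$. A pair is *mixed* if its labels differ. If $y$ has $k$ zeros, there are $\mu(y)=k(n-k)$ mixed pairs. We read $1/\mu(y)$ as 0 when $\mu(y)=0$.

For scores $s\in\mathbb R^n$, let $\operatorname{inv}(s,y)$ count the mixed pairs in which the 0 has the strictly higher score, and let $\operatorname{tie}(s,y)$ count those with equal scores. The *AUC loss* is

$$l_{\rm AUC}(s,y)=\frac{\operatorname{inv}(s,y)+\frac12\operatorname{tie}(s,y)}{\mu(y)}.$$

A *classifier* is a map $c:X\times X\to[0,1]$, with error $|c-z|$ on an example labeled $z$. This includes ordinary $\{0,1\}$-valued classifiers. The induced distribution $\text{Auc-Train}(D)$ of [BBLS06] draws a set from $D$ and presents a uniformly random mixed pair in random order. The binary label is the label of the first element.

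Sampling procedures such as this one may emit no example, in which case no error is charged. Conditioning on emission could only increase the classification error and regret, so our upper bounds also hold under that convention.

A *tournament* on $[n]$ is a function $g(i,j)\in[0,1]$, for $i\ne j$, with $g(i,j)+g(j,i)=1$. Its win counts and its error on $y$ are

$$\deg_g(i)=\sum_{j\ne i}g(i,j),\qquad \operatorname{err}(g,y)=\sum_{i,j:\ y_i>y_j}g(j,i).$$

A classifier and a score vector define the tournaments

$$h(i,j)=\frac{c(x_i,x_j)+1-c(x_j,x_i)}2,\qquad g_s(i,j)=\mathbf 1(s_i>s_j)+\tfrac12\mathbf 1(s_i=s_j).$$

On the set $(x,y)$, the classification error is $\operatorname{err}(h,y)/\mu(y)$ and the AUC loss is $\operatorname{err}(g_s,y)/\mu(y)$.

The *AUC regret* $r_{\rm AUC}$ is the expected AUC loss minus that of the best scores given $x$. The *classification regret* $r$ is the expected error minus that of the best pairwise predictions given $x$. The proof in [BBLS06] works with these conditional benchmarks, and [AM08] denotes such regrets by $R'$.

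If one classifier is optimal for every $x$, as happens for i.i.d. examples, then $r$ is the regret against the best fixed classifier. In all cases $r_{\rm AUC}$ is at least the regret against the best fixed ordering of $X$. Our regret bounds also hold with losses in place of regrets.

For $v\in\mathbb R^n$ and a labeling $y$ with $k$ zeros, define

$$\Lambda(v,y)=\sum_{i:\,y_i=0}v_i-\binom k2 .$$

The games among the zeros contribute exactly $\binom k2$ wins, so every tournament satisfies

$$\operatorname{err}(g,y)=\Lambda(\deg_g,y).\tag{1}$$

Call $v$ *feasible* if $\Lambda(v,y)\ge0$ for every $y$, with equality for the all-zero labeling. These are Landau's conditions [Lan53], without integrality. By (1), win counts are feasible.

**Algorithm 1** $\text{Pool}_\theta$ (feasible vector $v$, parameter $\theta\in[0,1]$)

1. Renumber the elements so that $v_0\le\dots\le v_{n-1}$. For an interval $B\subseteq[n]$, let $m_\theta(B)=\frac1{|B|}\sum_{i\in B}(v_i-\theta i)$.
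2. Start with singleton blocks. While some block $B$ and the next block $B'$ satisfy $m_\theta(B)\ge m_\theta(B')$, merge them.
3. Give every element of each block $B$ the score $m_\theta(B)$.

Step 2 is the pool-adjacent-violators algorithm [ABE+55].

## 3 Pooling the Number of Wins: Regret Transform

The reduction trains $c$ on $\text{Auc-Train}(D)$, computes the win counts on the test set, and pools them with $\theta=1/3$.

**Theorem 1.** *For every distribution $D$ and every classifier $c$,*

$$r_{\rm AUC}\big(\text{Pool}_{1/3}(\deg_h),D\big)\le\tfrac32\, r\big(c,\text{Auc-Train}(D)\big).$$

*Proof.* As in [BBLS06], we condition on $x$ and express both regrets through bipartitions. Put

$$l(i,j)=\mathbf E\Big[\frac{\mathbf 1(y_i>y_j)}{\mu(y)}\,\Big|\,x\Big],\qquad w_i=\mathbf E\Big[\frac{y_i}{\mu(y)}\,\Big|\,x\Big].$$

Then $l(i,j)-l(j,i)=w_i-w_j$. A pair with $w_i\ge w_j$ contributes

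$$l(i,j)g(j,i)+l(j,i)g(i,j)=l(j,i)+(w_i-w_j)\,g(j,i)\tag{2}$$

to the expected normalized error of a tournament $g$. The last term is nonnegative, and it vanishes for all pairs when $g=g_w$. Thus the best scores and the best pairwise predictions have the same loss.

Define labelings $y^u$ by $y^u_i=\mathbf 1(w_i>u)$. The conditional regret of $g$ is

$$\sum_{i,j:\ w_i>w_j}(w_i-w_j)\,g(j,i)=\int_{-\infty}^{\infty}\operatorname{err}(g,y^u)\,du.\tag{3}$$

It therefore suffices to prove $\operatorname{err}(g_s,y)\le\frac32\operatorname{err}(h,y)$ for every $y$, where $s=\text{Pool}_{1/3}(\deg_h)$. Theorem 2 below and (1) give

$$\tfrac43\operatorname{inv}(s,y)+\tfrac23\operatorname{tie}(s,y)\le2\operatorname{err}(h,y),$$

which is that inequality. Averaging over $x$ completes the proof. ∎

**Theorem 2.** *Let $v$ be feasible, $\theta\in[0,1]$, and $s=\text{Pool}_\theta(v)$. Every labeling $y$ satisfies*

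$$(1+\theta)\operatorname{inv}(s,y)+(1-\theta)\operatorname{tie}(s,y)\le2\Lambda(v,y).$$

*Proof.* Fix the numbering in Step 1 and consider $s(t)=\text{Pool}_t(v)$ for all $t\in[0,1]$. Let $b_i(t)$ be the average index in the block containing $i$. Lemma 1, at the end of this section, shows that blocks only merge as $t$ grows and that

$$v=\int_0^1b(t)\,dt.$$

For a mixed pair $e$, let $\phi_e(t)$ be $0$, $\frac12$ or $1$ according as $s(t)$ orders it correctly, ties it, or inverts it. The win counts of $g_{s(t)}$ are exactly $b(t)$, so (1) gives $\sum_e\phi_e(t)=\Lambda(b(t),y)$. Since $\Lambda$ is affine in its first argument,

$$\Lambda(v,y)=\sum_e\int_0^1\phi_e(t)\,dt.\tag{4}$$

Elements in different blocks are always ordered by index. Hence a pair inverted at $\theta$ is inverted for all $t\le\theta$, and is inverted or tied afterwards. Its integral is at least $\theta+\frac{1-\theta}2=\frac{1+\theta}2$. A pair tied at $\theta$ stays tied, so its integral is at least $\frac{1-\theta}2$. The other terms of (4) are nonnegative. ∎

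Since $\text{Pool}_0(v)=v$, any strict order $\pi$ obtained by sorting a feasible $v$ satisfies

$$\operatorname{inv}(\pi,y)\le2\Lambda(v,y).\tag{5}$$

For win counts this is the bound of [BBB+08]. Other values of $\theta$ give the following consequences.

**Corollary 1.** *If a tied mixed pair costs $\tau\in[0,1]$, there are deterministic scores with $\operatorname{inv}(s,y)+\tau\operatorname{tie}(s,y)\le(1+\tau)\operatorname{err}(h,y)$ for all $y$.*

*Proof.* Apply Theorem 2 to $\deg_h$ with $\theta=(1-\tau)/(1+\tau)$. ∎

**Corollary 2.** *For every $\beta\ge2$ there is a randomized reduction, trained by Auc-Train and returning a strict order, with factor $\beta/(\beta-1)$ in expectation and factor $\beta$ for every outcome of its coins.*

*Proof.* Let $v=\deg_h$ and $\theta=1-2/\beta$. Draw $u$ uniformly from $[0,1]$, put $t=\min(u,\theta)$, and break the ties of $\text{Pool}_t(v)$ uniformly at random. By Theorem 2, the number of inversions is always at most $2\Lambda(v,y)/(1-t)\le\beta\Lambda(v,y)$.

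If a pair $e$ is not inverted at $\theta$, then $\phi_e(\min(u,\theta))\le\phi_e(u)$, so its expected cost is at most its term in (4). If it is inverted at $\theta$, its cost is 1 and its term in (4) is at least $(1+\theta)/2=(\beta-1)/\beta$. Summing over pairs gives the expected bound. Equation (3) transfers both bounds to regrets. ∎

**Auxiliary Lemma.** It remains to establish the two facts used in Theorem 2. The convex minorant description below is classical [BBBB72]. The integral formula is a form of the barycentric decomposition of the permutahedron; see [YHK+11, HMU16].

**Lemma 1.** *Let $v_0\le\dots\le v_{n-1}$ be feasible. The partition produced by $\text{Pool}_t(v)$ is independent of the order of merges and becomes coarser as $t$ increases. Moreover, $v_i=\int_0^1b_i(t)\,dt$ for every $i$.*

*Proof.* Call an interval $B$ *$t$-solid* if every nonempty initial segment $B_0$ has $m_t(B_0)\ge m_t(B)$. Equivalently, every nonempty final segment has mean at most $m_t(B)$.

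Singletons are solid, and merging preserves solidity. Indeed, suppose $B,B'$ are adjacent and solid, with $m_t(B)\ge m_t(B\cup B')\ge m_t(B')$. An initial segment inside $B$ has mean at least $m_t(B)$. Any longer proper initial segment of $B\cup B'$ is the complement of a final segment of $B'$, whose mean is at most $m_t(B')$. In both cases the initial segment has mean at least $m_t(B\cup B')$.

Thus Step 2, started from any partition into $t$-solid intervals, ends with solid blocks of strictly increasing means. Let

$$F_t(k)=\sum_{i<k}(v_i-ti),\qquad k=0,\dots,n.$$

The chords of $F_t$ over the final blocks form a convex function $G_t$. It lies on or below $F_t$ by solidity, and it agrees with $F_t$ at the block boundaries. So $G_t$ is the greatest convex minorant of $F_t$, and the blocks are its maximal linear pieces. In particular, the final partition is unique.

For an initial segment $B_0$ of $B$, the difference $m_t(B_0)-m_t(B)$ is nondecreasing in $t$. The blocks at $t$ are therefore $t'$-solid for every $t'>t$. Starting Step 2 from them shows that the partition at $t'$ is coarser.

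The score $s_i(t)=G_t(i+1)-G_t(i)$ is continuous in $t$, because $\max|G_t-G_{t'}|\le\max|F_t-F_{t'}|$. The partition changes at most $n-1$ times, and between changes $s_i'(t)=-b_i(t)$. Since $v$ is sorted, $F_0$ is convex and $s_i(0)=v_i$. Feasibility gives $F_1\ge0$ and $F_1(0)=F_1(n)=0$, so $G_1=0$ and $s_i(1)=0$. Integrating $s_i'$ proves the formula. ∎

## 4 Pooling with Few Calls

We now let the algorithm work in stages and give the classifier the stage number as an extra feature. A *query* consists of a stage, a pair $\{i,j\}$ and a nonnegative weight. Its answer is $h(i,j)$, computed from two calls to that stage's classifier.

The induced distribution $\text{Sparse-Train}(D,c)$ draws $(x,y)$ from $D$ and runs Algorithm 2 below on $x$. It emits at most one query, choosing each mixed query with probability equal to its weight divided by $Z\mu(y)$, for a constant $Z$ fixed below. The pair is ordered and labeled as in Auc-Train. The examples of a stage depend only on the classifiers of earlier stages, so the stages can be trained in sequence. Regret is measured with this induced distribution held fixed.

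**Theorem 3.** *For every $\varepsilon\in(0,1]$ there is a deterministic algorithm Sparse-Pool that makes $O(n\log n)$ classifier calls, with a constant polynomial in $1/\varepsilon$, and satisfies*

$$r_{\rm AUC}\big(\text{Sparse-Pool}(\cdot,c),D\big)\le\big(\tfrac32+\varepsilon\big)\,r\big(c,\text{Sparse-Train}(D,c)\big)$$

*for all $D$ and $c$. With the same calls it can return a strict order with factor $2+\varepsilon$.*

When the $w_i$ in (3) are distinct, zero regret requires sorting them. The number of calls thus matches the usual counting bound for sorting with binary answers.

We use two published results.

- For every $n\ge2$ there is a sorting network on $n$ wires of depth $d=O(\log n)$ [AKS83].
- For all $N\ge1$ and $\Delta\ge3$ there is a sum $A$ of $\Delta$ permutation matrices of order $N$ with $\|A-\frac\Delta NJ\|\le2\sqrt{\Delta-1}$ [MSS15, Theorem 1.1]. Here $J$ is the all-ones matrix and the norm is spectral.

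The second result gives a sparse way to count inversions, which we prove at the end of the section. For $z\in\{0,1\}^n$ and weights $\omega$, write

$$I(z)=\sum_{i<j}z_i(1-z_j),\qquad I_\omega(z)=\sum_{i<j}\omega(i,j)\,z_i(1-z_j).$$

**Lemma 2.** *Let $T\ge8$ be an integer and $N_0\le n$ a power of two. The pairs $i<j$ of $[n]$ can be divided into short and long pairs, and given weights $\omega(i,j)\ge0$, so that:*

1. *Every short pair has weight 1 and satisfies $j-i<TN_0$.*
2. *At most $4T^5n\,(1+\log_2(n/N_0))$ long pairs have positive weight.*
3. *$|I_\omega(z)-I(z)|\le\frac{10}T I(z)$ for every $z\in\{0,1\}^n$.*

Set

$$T=\lceil3440/\varepsilon\rceil,\quad \eta=10/T,\quad \gamma=4\eta,\quad Z=1+43\gamma,\quad R=1+\lceil\log_2d\rceil.$$

Then $\gamma\le\frac12$, $2Z\le2+\varepsilon$ and $\gamma^R\le\gamma/d$.

If $\gamma n<Td$, we query all pairs in one stage with weight 1 and pool or sort the win counts. This takes $O(T^2n\log n)$ calls, and Section 3 gives the factors $\frac32Z$ and $2Z$. Otherwise let $N_0\ge1$ be the largest power of two not exceeding $\gamma n/(Td)$, and take $\omega$ from Lemma 2.

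**Algorithm 2** Sparse-Pool (unlabeled set $x$, staged classifier $c$)

1. Run the sorting network, one stage per layer. Each comparator is a query of weight $20\gamma n/d$. It sends $i$ above $j$ if $h(i,j)>\frac12$, and leaves the two in place if $h(i,j)=\frac12$. Let $\sigma$ be the resulting vector of ranks in $[n]$, and put $v^0=\sigma$.
2. For $t=1,\dots,R$, perform the following stage.
   - Sort $v^{t-1}$ increasingly, breaking ties by a fixed rule, and name the elements by their positions.
   - For each long pair $i<j$ with $\omega(i,j)>0$, make a query of weight $\gamma^{R-t}\omega(i,j)$ and put $a(i,j)=h(i,j)$.
   - For each short pair put $a(i,j)=\mathbf 1(\sigma_i>\sigma_j)$, without a query.
   - Summing over pairs of positive weight, set
   $$v^t_i=i+\frac1{1+\eta}\Big(\sum_{j>i}\omega(i,j)a(i,j)-\sum_{j<i}\omega(j,i)a(j,i)\Big).$$
3. Return $\text{Pool}_{1/3}(v^R)$. If a strict order is required, sort $v^R$ instead.

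*Proof of Theorem 3.* Fix $x$ and $c$. This fixes the entire run. Under a labeling $y$, a query with $y_i>y_j$ has error $h(j,i)$, and an unmixed query has error zero. Let $\operatorname{Err}(y)$ be the weighted sum of the errors of all queries. The proof rests on two claims.

**Claim 1.** *For every $y$, the mixed queries have total weight at most $Z\mu(y)$. Hence Sparse-Train is well defined.*

*Proof.* Let $y$ have $k$ zeros. Each layer has at most $\min(k,n-k)\le2\mu(y)/n$ mixed comparators, so Step 1 contributes at most $40\gamma\mu(y)$.

In a round of Step 2, list $y$ by position. The total $\omega$-weight of mixed pairs is $I_\omega(y)+I_\omega(\mathbf 1-y)\le(1+\eta)\mu(y)$. All rounds together therefore contribute at most $\frac{1+\eta}{1-\gamma}\mu(y)\le(1+3\gamma)\mu(y)$. □

**Claim 2.** *Every $v^t$ is feasible, and $\Lambda(v^R,y)\le\operatorname{Err}(y)$ for every $y$.*

*Proof.* Let $y$ have $k$ zeros. An element is *misplaced* in an order if it is a 1 of rank less than $k$ or a 0 of rank at least $k$. Let $m$ be the number of elements misplaced by $\sigma$, and let $E_0$ be the unweighted sum of the comparator errors.

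Call a comparator faulty if it sends a 0 above a 1. A faulty comparator has error at least $\frac12$, so there are at most $2E_0$ of them. Following [YY85], compare the labels on the wires with those in a fault-free run on the same input. A correct comparator does not increase the Hamming distance between the two configurations, and a faulty one increases it by at most 2. The fault-free run ends sorted, so

$$m\le4E_0.\tag{6}$$

Every mixed pair inverted by $\sigma$ contains a misplaced element. In particular, $\Lambda(v^0,y)=\operatorname{inv}(\sigma,y)\le nm$. The rank vector $v^0$ is feasible.

Now consider round $t$, with $y$ listed by position. The $\omega$-weighted error of the answers $a$ is

$$\begin{aligned}E_t&=\sum_{i<j}\omega(i,j)\big[y_i(1-y_j)(1-a(i,j))+(1-y_i)y_j\,a(i,j)\big]\\&=I_\omega(y)+\sum_{i<j}\omega(i,j)a(i,j)(y_j-y_i).\end{aligned}$$

Summing the definition of $v^t$ over the zeros gives

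$$\Lambda(v^t,y)=I(y)+\frac{E_t-I_\omega(y)}{1+\eta}=\frac{E_t+(1+\eta)I(y)-I_\omega(y)}{1+\eta}.$$

By Lemma 2 this is nonnegative, and it vanishes for the all-zero labeling. So $v^t$ is feasible. Lemma 2 and (5), applied to $v^{t-1}$, also give

$$\Lambda(v^t,y)\le E_t+2\eta I(y)\le E_t+\gamma\Lambda(v^{t-1},y).\tag{7}$$

Let $E_t^{\rm long}$ be the part of $E_t$ due to long pairs. A short pair contributes only if $\sigma$ inverts it, and each element lies in at most $2TN_0$ short pairs. Hence

$$E_t\le E_t^{\rm long}+2TN_0m\le E_t^{\rm long}+\frac{2\gamma nm}d.$$

Unrolling (7), and using $\sum_t\gamma^{R-t}\le2$, $\gamma^R\le\gamma/d$ and (6), we obtain

$$\Lambda(v^R,y)\le\sum_{t=1}^R\gamma^{R-t}E_t^{\rm long}+\frac{5\gamma nm}d\le\sum_{t=1}^R\gamma^{R-t}E_t^{\rm long}+\frac{20\gamma n}dE_0=\operatorname{Err}(y).\qquad\square$$

By Claim 2 and Theorem 2, the output $s$ satisfies $\operatorname{err}(g_s,y)\le\frac32\operatorname{Err}(y)$ for all $y$. For the strict order, (5) gives the constant 2 instead.

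A query contributes its weight divided by $Z$, times the expression (2), to the conditional classification error. The conditional classification regret is therefore

$$\frac1Z\int_{-\infty}^\infty\operatorname{Err}(y^u)\,du.$$

Comparing with (3) and averaging over $x$ gives the factors $\frac32Z\le\frac32+\varepsilon$ and $2Z\le2+\varepsilon$.

Finally, Step 1 makes $O(nd)$ calls. Since $n/N_0=O(T^2d)$, Step 2 makes $O\big(T^5nR\log(T^2d)\big)$ calls. This is $O\big(T^6n(\log\log n)^2\big)$, within the stated bound. ∎

**Auxiliary Lemma.** We now construct the weights.

*Proof of Lemma 2.* We define weights on all pairs of nonnegative integers and then restrict them to $[n]$. For each scale $N\in\{N_0,2N_0,4N_0,\dots\}$, divide the positions into blocks $[qN,(q+1)N)$. For $i<j$ put

$$\operatorname{gap}_N=\lfloor j/N\rfloor-\lfloor i/N\rfloor.$$

Doubling $N$ halves the gap, rounded up or down, and the gap is eventually zero.

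Call the pair short if $\operatorname{gap}_{N_0}<T$, and give it weight 1. This gives property 1. Every other pair has a unique scale $N$ with $\operatorname{gap}_N\ge T>\operatorname{gap}_{2N}$, and there $\operatorname{gap}_N<2T$. This condition depends only on the two blocks at scale $N$. So the long pairs are partitioned into rectangles $B\times B'$, and each block belongs to at most $2T$ rectangles of its scale.

On each rectangle of scale $N$ use the weights $\frac N\Delta A$, where $\Delta=4T^4$ and $A$ is the matrix from [MSS15]. A position meets at most $2T\Delta=8T^5$ pairs of positive weight per scale. Only scales $N\le n$ occur inside $[n]$, which gives property 2.

For property 3, extend $z$ by 1s. This changes neither $I$ nor $I_\omega$. Let $z$ have $k$ zeros, define misplaced positions as in Claim 2, and put $\delta_i=|i-k+\frac12|$. There are equally many misplaced 0s and misplaced 1s, so

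$$I(z)=\sum_{i:\,z_i=0}i-\sum_{i<k}i=\sum_{i\text{ misplaced}}\delta_i.\tag{8}$$

The rectangle $B\times B'$ contributes $z_B^{\top}M(\mathbf 1-z)_{B'}$ to $I_\omega(z)-I(z)$, where $M=\frac N\Delta A-J$. The matrix $M$ has zero row and column sums, and $\|M\|\le N/T^2$. Any sum over a subset of one row or column lies in $[-N,N]$.

Call a block of scale $N$ *near* if it contains a position with $\delta_i<N$, and *far* otherwise. Each scale has at most three near blocks. A far block lies entirely on one side of $k-\frac12$. On such a block, $z$ is a constant plus or minus the indicator of the misplaced positions, and $M$ annihilates the constant. Write $\nu(B)$ for the number of misplaced positions in $B$.

*Both blocks are far.* The contribution has absolute value at most

$$\frac N{T^2}\sqrt{\nu(B)\nu(B')}\le\frac N{2T^2}\big(\nu(B)+\nu(B')\big).$$

Charge $N/(2T^2)$ to each misplaced position in the two blocks. Position $i$ receives at most $N/T$ at scale $N$, and only when $N\le\delta_i$. Its total charge is at most $2\delta_i/T$.

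*One block is near.* At least $T-1$ whole blocks separate the two. Every position of the other block thus has $\delta_i\ge(T-2)N$, and that block is far. By the bound on partial row and column sums, a charge of $N$ to each misplaced position of the far block covers the contribution. Position $i$ receives at most $3N$ at scale $N$, and only when $N\le\delta_i/(T-2)$. Its total charge is at most $6\delta_i/(T-2)\le8\delta_i/T$.

Adding the two charges and using (8) proves property 3. ∎

## 5 A Lower Bound

No deterministic scoring rule improves on Theorem 1, even for $\{0,1\}$-valued classifiers.

**Example.** Let $n\ge3$ be odd, and let $p\in(0,\frac12]$ be such that $p(n-1)$ is an integer. Take a regular tournament on $n$ distinct instances. By (1), its error is $\mu(y)/2$ for every $y$. Choose a player $o$ and reverse $(\frac12-p)(n-1)$ of its wins. Call the result $h$.

Every nonconstant labeling has $\mu(y)\ge n-1$, and hence $\operatorname{err}(h,y)\le(1-p)\mu(y)$. Consider the scores that an algorithm assigns on this input.

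- If all scores are equal, let $o$ be the only 0. The AUC loss is $\frac12$ and the classification error is $p$.
- Otherwise, label the elements of highest score 0 and the rest 1. The AUC loss is 1 and the classification error is at most $1-p$.

Let $D$ be concentrated on the chosen labeled set, so that regrets equal losses. Taking $p=\frac13$ forces factor at least $\frac32$ for each $n=7,13,19,\dots$. If ties cost a rational $\tau\in(0,1]$, taking $p=\tau/(1+\tau)$ shows in the same way that Corollary 1 is optimal.

Because Theorem 3 changes the training distribution, we also give a bound that permits such changes. On a fixed set $x$ with $n\ge2$, a *staged reduction* has finitely many possible binary questions, divided into stages. They need not be comparisons. A classifier answers each question with a number in $[0,1]$, and the scores are a function of the answers. A labeling and a classifier determine the probabilities $p_0(q),p_1(q)$ of emitting question $q$ with label 0 or 1. These probabilities sum to at most 1, and those of each stage depend on the classifier only through earlier stages.

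**Theorem 4.** *Every staged reduction has factor at least $\frac32$. If it never returns ties, its factor is at least 2.*

*Proof.* When $D$ is concentrated on one labeling, the classification regret is the sum over $q$ of $|p_1(q)-p_0(q)|$ times the weight that the answer gives to the less likely label.

Fix a nonconstant labeling $y^*$. Define a classifier stage by stage, giving weight $\frac23$ to a most likely label of each question under $y^*$. Its regret is at most $\frac13$ under $y^*$ and at most $\frac23$ under any labeling. If the resulting scores are all equal, their AUC regret under $y^*$ is $\frac12$. Otherwise some labeling gives them AUC regret 1, as in the example. Either case forces factor at least $\frac32$.

For the second statement, answer $\frac12$ to every question. The classification regret is at most $\frac12$ under every labeling, while a strict order has AUC regret 1 under some labeling. ∎

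Thus both factors in Theorem 3 are optimal up to $\varepsilon$ among reductions valid for all $[0,1]$-valued classifiers. For $\{0,1\}$-valued classifiers alone, the lower bound proved here is the one for Auc-Train.

## 6 Relation to Other Related Work

Learning a preference function and then ordering by it goes back to Cohen, Schapire and Singer [CSS99]. Their guarantee concerns agreement with the preference function, whereas ours concerns the hidden labels.

Yasutake et al. [YHK+11] and Hoeksma, Manthey and Uetz [HMU16] decompose points of the permutahedron and of the scheduling polytope into vertices. Lemma 1 is a version of the underlying decomposition. Isotonic regression of a sorted vector minus a multiple of the ranks also computes projections onto the permutahedron, as in differentiable sorting [BTBD20]. The contribution of Theorem 2 is that a single partition from this family controls inversions and ties for all labelings simultaneously.

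Section 4 draws on several earlier ideas. Training each stage on the comparisons produced by its predecessors follows the filter tree [BLR09]. Ailon, Begleiter and Ezra [ABE14] repeatedly improve a ranking by randomly sampling pairs at geometrically increasing distances. Step 2 of Algorithm 2 is a deterministic iteration in that spirit. Yoshida [Yos26] shows by sampling that transitive tournaments have spectral sparsifiers with $\widetilde O(n/\varepsilon^3)$ arcs. Lemma 2 is a cut sparsifier of the same graph, built on a well-separated pair decomposition [CK95]. It uses only $O(n)$ pairs per scale for fixed accuracy, which keeps the refinement stages within the cost of the sorting network.
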